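# Optimal rates for shared-sample quadrature in the inverse source problem of the fractional Poisson equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** MC-fPINNs replace the fractional Laplacian of order $\alpha$ by a weighted sum of second differences. In the version of Sheng, Wu, Yang and Yuan, the same nodes serve all collocation points. We determine how accurately such a rule, with $m$ arbitrary random nodes and nonnegative weights, can recover an $H^1$ source in $L^2$ from the exact solution on a smooth bounded domain. For $\alpha=1$, the optimal root-mean-square error has order $m^{-3/10}$ on every such domain, in every dimension. For $\alpha<1$, we find the best and the worst order over all such domains. They are attained by a ball and by a domain with a small spherical hole, and they differ in dimension at least two. For $\alpha>1$, the error does not tend to zero.

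## 1. Introduction

Fractional equations describe anomalous diffusion and long-range interaction, and their source terms often have to be inferred from observations of the state. For the fractional Poisson equation, this requires the evaluation of a hypersingular integral. The integrand is not smooth, since even a smooth source typically produces a solution that behaves like $\operatorname{dist}(x,\partial\Omega)^{\alpha/2}$.

Several neural network methods address this task. Pang et al. [14] combined PINNs with finite differences. Guo et al. [8] introduced MC-fPINNs, which sample the integral instead. Hu et al. [12] replaced the radial sampling by Gauss–Jacobi quadrature. Ma et al. [13] adapted the nodes to the distance from the boundary and observed large gains for singular solutions.

Sheng, Wu, Yang and Yuan [16] applied MC-fPINNs to the inverse source problem, with $m$ samples shared by all collocation points. For a fixed cut-off radius, they bound the statistical error of the loss at the rate $m^{-1/2}$, up to a logarithm. Their convergence theorem assumes $\alpha<1$, a source in $H^1$, and a solution in $H^2\cap W^{1,\infty}$. The last assumption already excludes the source $f=1$.

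We keep the class of $H^1$ sources, make no further assumption on the solution, and optimize over all shared nodes and nonnegative weights. To our knowledge, no lower bound or optimal rate was known for this problem. On a smooth bounded domain in $\mathbb R^d$, with the solution known exactly, our results are as follows.

- For $\alpha<1$, the optimal error lies between constant multiples of $m^{-\gamma_1}$ and $m^{-\gamma_2}$, where
$$\gamma_1=\frac12+\frac{(1+\alpha)(3+2\alpha)}{2\big((2+\alpha)d+1+\alpha\big)},\qquad \gamma_2=\frac12+\frac{1+\alpha}{2d}.\tag{1.1}$$
The exact exponent is $\gamma_1$ on a ball and $\gamma_2$ on a domain with a small spherical hole. Thus the Monte Carlo rate can be beaten, by an amount that depends on the geometry.
- For $\alpha=1$, the exact order is $m^{-3/10}$, whatever the domain and dimension. The Monte Carlo rate is unattainable.
- For $\alpha>1$, one affine source defeats every rule. On the unit disk with $\alpha=1.5$, its relative error always exceeds $38\%$.

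The proofs use several known ideas. These are Bakhvalov's bump functions [2], Haber's stratified and antithetic sampling [9], multilevel sampling [10], and randomly dilated lattices [17]. Averaging over rotated thin boxes comes from discrepancy theory [3, 5]. Testing against a derivative of the solution comes from the Pohozaev identity of Ros-Oton and Serra [15].

Section 2 states the problem and the regularity results we use. Section 3 constructs the optimal rules. Section 4 proves the upper and lower bounds, which are collected in Theorem 4.11. Section 5 gives two examples, and Section 6 concludes.

## 2. Preliminary

### 2.1. Problem Setup

Let $\Omega\subset\mathbb R^d$ be a bounded $C^\infty$ domain, $0<\alpha<2$ and $s=\alpha/2$. Let $u_f$ be the weak solution of
$$(-\Delta)^su=f\ \text{ in }\Omega,\qquad u=0\ \text{ in }\mathbb R^d\setminus\Omega .$$
Put $D_zv=2v-v(\cdot+z)-v(\cdot-z)$. Then
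$$(-\Delta)^sv=\frac{C(d,\alpha)}2\int\frac{D_zv}{|z|^{d+\alpha}}\,dz=\kappa\,\mathbb E_\theta L_\theta v,\qquad L_\theta v=\int_0^\infty\frac{D_{r\theta}v}{r^{1+\alpha}}\,dr,\tag{2.1}$$
where $\theta$ is uniform on $S^{d-1}$ and $\kappa=C(d,\alpha)|S^{d-1}|/2$.

**Definition 2.1.** A *rule with $m$ nodes* is an operator $T=\sum_{j=1}^mw_jD_{z_j}$. The nodes and weights may be random, with any joint law, but they do not depend on $x$ or $f$. Set
$$e(T)=\sup_{\|f\|_{H^1(\Omega)}\le1}\big(\mathbb E\|Tu_f-f\|_{L^2(\Omega)}^2\big)^{1/2},\qquad e_m=\inf_T e(T),$$
where the infimum is over rules with $m$ nodes and $w_j\ge0$.

The residual loss of [16] averages products $(A_j-g)(A_j'-g)$. Here $g$ is the trial source, and $A_j,A_j'$ are one-sample estimates of $(-\Delta)^sv$ for the trial state $v$. For fixed $v$, the minimizing $g$ is the mean of all the $A_j$ and $A_j'$. This mean is $Tv$ for a rule with nonnegative weights.

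Hence $Tu_f-f$ is the error that remains when the state is learned exactly and the source network is unrestricted. Our results concern this error. They do not cover the regularizing effect of a restricted network.

### 2.2. Notations and Regularity of Solutions

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\langle\xi\rangle=1+|\xi|$. Constants in $\lesssim$ and $\asymp$ depend only on $\Omega$, $\alpha$ and fixed cut-off functions.

By dilation we assume $\operatorname{diam}\Omega<1$ in Sections 3 and 4. Then $D_zu_f=2u_f$ in $\Omega$ whenever $|z|\ge1$.

Let $\rho\in C^\infty(\mathbb R^d)$ be positive exactly in $\Omega$ and equal to the signed distance near $\partial\Omega$. Let $\nu$ be the inward unit normal. We use four known results.

**(F1)** [7; 1, Theorem 1.4] We have $f\in C^\infty(\overline\Omega)$ if and only if $u_f=a_f\rho_+^s$ with $a_f\in C^\infty(\overline\Omega)$. In that case $\|a_f\|_{C^2}\lesssim\|f\|_{C^3}$.

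**(F2)** [4] The solution map is bounded from $B^{1/2-s}_{2,1}(\Omega)$ to $B^{s+1/2}_{2,\infty}(\mathbb R^d)$. In particular,
$$\|D_zu_f\|_{L^2(\mathbb R^d)}\lesssim|z|^{s+1/2}\|f\|_{H^{1/2}(\Omega)}.$$
For $\alpha<1$, the same bound holds for $u_f(\cdot+z)-u_f$.

**(F3)** [7] If $\alpha<1$, then $\|u_f\|_{H^\alpha(\mathbb R^d)}\lesssim\|f\|$.

**(F4)** [6] On the ball $B_R$, in any dimension, the map $p\mapsto(-\Delta)^s[(R^2-|x|^2)_+^sp]\big|_{B_R}$ is a bijection of the polynomials of degree at most $N$.

## 3. Methodology

All three rules below have nonnegative weights.

### 3.1. Rule A: Stratified Sampling for $\alpha<1$

Consider $\int_{\mathbb R^k}\phi(z)|z|^{-k-\alpha}dz$, where $\phi$ is constant on $\{|z|\ge1\}$. One node handles that region exactly.

For $1\le i\le\sqrt n$, put $n_i=n/i^2$ and cut the annulus $2^{-i}\le|z|<2^{1-i}$ by a cubic grid of side $2^{-i}n_i^{-1/k}$. In each cell, independently, draw one node with density proportional to $|z|^{-k-\alpha}$. Its weight is the integral of $|z|^{-k-\alpha}$ over the cell. This uses $O(n)$ nodes.

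We apply the construction to (2.1) with $k=d$, and to $L_\theta$ with $k=1$.

### 3.2. Rule B: Sampling along Rays for $\alpha<1$ and $d\ge2$

Use charts and a smooth nonnegative partition of unity to write $\mathbb E_\theta$ as a finite sum of compactly supported integrals over $\mathbb R^{d-1}$. Replace each integral $\int\phi$ by
$$Y=h^{d-1}\sum_{k\in\mathbb Z^{d-1}}\phi\big(hO(k+b)\big).\tag{3.1}$$
Here $h\in[1/N,2/N]$, the orthogonal matrix $O$, and $b\in[0,1]^{d-1}$ are independent and uniformly distributed.

This selects $O(N^{d-1})$ directions, with weights $O(N^{1-d})$. In each direction, replace $L_\theta$ by an independent copy of Rule A with parameter $n$. We choose
$$N^{d-1}n\asymp m,\qquad n^{2+\alpha}=N^{3+2\alpha}.\tag{3.2}$$
Then $N\le n$ and $N^{d+2+2\alpha}\asymp m^{2\gamma_1}$.

### 3.3. Rule C: Multilevel Sampling for $\alpha=1$

For a compactly supported Lipschitz function $H$ on $[0,\infty)$, put
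$$Q_\theta[H]v=\int_0^1H(\log(1/r))\,D_{r\theta}v\,\frac{dr}{r^2}.$$
Fix $J\ge1$, and let $\ell_i=8^{J-i}$ and $h_i=4^{i-J}$. On the grid $0<\ell_{J-1}<\dots<\ell_0<\ell_{-1}$, let $H_J$ be the hat function at $0$. For $0\le i<J$, let $H_i$ be the hat function at $\ell_i$. Take independent uniform directions $\theta_{il}$ and form
$$2\kappa v+\kappa\sum_{i=0}^J16^{-i}\sum_{l=1}^{16^i}Q_{\theta_{il}}[H_i]v .$$

To discretize an integral at level $i$, divide $[0,8\ell_i]$ into intervals of length $h_i$ in the variable $\log(1/r)$. On each resulting interval $c-\delta\le r\le c+\delta$, replace $\int\phi\,dr$ by $\delta(\phi(c+U)+\phi(c-U))$. Here $U$ is uniform on $[0,\delta]$ and is drawn independently each time.

The number of nodes is at most
$$1+\sum_{i=0}^J16^i\cdot16\,\ell_i/h_i\le32^{J+1}.$$

## 4. Error Analysis

In the upper bounds, $\|f\|_{H^1}\le1$ and $u=u_f$. The variance of an $L^2(\Omega)$-valued variable $X$ is $\mathbb E\|X-\mathbb EX\|^2$.

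### 4.1. Upper Bounds for $\alpha<1$

**Lemma 4.1.** Apply Rule A to $\phi(z)=D_zu$ with $k=d$, or to $\phi(r)=D_{r\theta}u$ with $k=1$. The variance is $O(n^{-1-(1+\alpha)/k})$ and the bias is $O(2^{-(1-\alpha)\sqrt n/2})$. In particular, $e_m\lesssim m^{-\gamma_2}$.

*Proof.* By (F2), $\phi$ is Hölder continuous of order $(1+\alpha)/2$ with values in $L^2(\Omega)$, and $\phi(0)=0$. The $i$-th annulus has $O(n_i)$ cells, each of weight $O(2^{i\alpha}/n_i)$. Its variance is therefore at most a constant times
$$n_i(2^{i\alpha}/n_i)^2(2^{-i}n_i^{-1/k})^{1+\alpha}=2^{-i(1-\alpha)}n_i^{-1-(1+\alpha)/k}.$$
Sum over $i$. The bias is the integral over the omitted ball, whose radius is $O(2^{-\sqrt n})$. ∎

On a ball, $L_\theta u$ has additional smoothness in $\theta$. Let $\Pi_N$ be the projection onto spherical polynomials of degree at most $N$.

**Lemma 4.2.** If $\Omega=B_R$ and $d\ge2$, then
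$$\|(I-\Pi_{2N})L_\theta u\|_{L^2(S^{d-1}\times\Omega)}\lesssim N^{-3/2-\alpha}.$$

*Proof.* First let the source $q$ be a polynomial of degree at most $N$. By (F4), $u_q=(R^2-|x|^2)_+^sp$ with $\deg p\le N$. Put
$$t=x\cdot\theta,\qquad x_\perp=x-t\theta,\qquad b^2=R^2-|x|^2+t^2.$$
On the line through $x$ in direction $\theta$,
$$u_q(x_\perp+\tau\theta)=(b^2-\tau^2)_+^s\sum_{j\le N}c_j(x_\perp,\theta)\tau^j.$$
The coefficient $c_j$ has degree at most $N-j$ in $x_\perp$ and $j$ in $\theta$.

By (F4) in dimension one, parity and scaling, the one-dimensional operator sends $(b^2-\tau^2)_+^s\tau^j$ to a combination of the terms $b^{2l}\tau^{j-2l}$ on $(-b,b)$. Set $\tau=t$. It follows that, in $\Omega$, $L_\theta u_q$ is a polynomial in $\theta$ of degree at most $2(N-j)+j+j=2N$.

Next, $L_\theta$ has Fourier multiplier $c|\theta\cdot\xi|^\alpha$. For a unit vector $e$, split $|\theta\cdot e|^\alpha$ by a smooth cut-off at $|\theta\cdot e|\asymp1/N$. The inner part has $L^2(S^{d-1})$ norm $O(N^{-1/2-\alpha})$. The outer part has $H^2$ norm $O(N^{3/2-\alpha})$. Hence
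$$\big\|(I-\Pi_{2N})|\theta\cdot e|^\alpha\big\|_{L^2(S^{d-1})}\lesssim N^{-1/2-\alpha}.$$

By Jackson's theorem we can choose $q$ with $\|f-q\|\lesssim1/N$. Plancherel's theorem and (F3) now bound the quantity in the lemma by a constant times
$$N^{-1/2-\alpha}\|u_{f-q}\|_{H^\alpha(\mathbb R^d)}\lesssim N^{-3/2-\alpha}.\qquad∎$$

**Proposition 4.3.** If $\Omega$ is a ball, then $e_m\lesssim m^{-\gamma_1}$.

*Proof.* For $d=1$ we have $\gamma_1=\gamma_2$, so Lemma 4.1 applies. For $d\ge2$ we use Rule B.

Put $\mu=3/2+\alpha<3$. By Lemma 4.2, the dyadic spherical blocks of $L_\theta u$ have $L^2$ norms $O(2^{-j\mu})$. Their $H^3$ norms in $\theta$ are therefore $O(2^{j(3-\mu)})$. These bounds persist in charts. Thus each integrand $\phi$ in (3.1) satisfies
$$\Big(\int_{|\xi|\ge N}\|\hat\phi(\xi)\|^2d\xi\Big)^{1/2}\lesssim\sum_j2^{-j\mu}\min\{1,(2^j/N)^3\}\lesssim N^{-\mu}.$$

As in [17], Parseval's identity in the shift $b$ gives
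$$\mathbb E\Big\|Y-\int\phi\Big\|^2=\sum_{k\ne0}\mathbb E\|\hat\phi(2\pi Ok/h)\|^2.$$
The point $2\pi Ok/h$ has density $O((N|k|)^{1-d})$ on the annulus $\pi N|k|\le|\xi|\le2\pi N|k|$. A given $\xi$ lies in $O((|\xi|/N)^{d-1})$ of these annuli. The sum is therefore $O(N^{1-d-2\mu})$.

Given the directions, the radial rules add variance $O(N^{1-d}n^{-2-\alpha})$, by Lemma 4.1. Their bias is exponentially small in $\sqrt n$. The choice (3.2) finishes the proof. ∎

### 4.2. Lower Bounds for $\alpha<1$

In this subsection the weights are arbitrary real numbers. Let $\sigma$ be the convolution kernel of $T-(-\Delta)^s$. Then $\sigma*u_f=Tu_f-f$ in $\Omega$. Away from the origin,
$$\sigma=C(d,\alpha)|z|^{-d-\alpha}-\sum_jw_j(\delta_{z_j}+\delta_{-z_j}).\tag{4.1}$$
Put $\beta=(d+1+\alpha)/2$.

**Lemma 4.4.** Let $y\in\partial\Omega$ have nonzero Gaussian curvature (no condition if $d=1$), and let $y+p\in\Omega$. There are $\delta>0$ and an open cone $\mathcal C$ containing $\pm\nu(y)$ such that, for every $\chi\in C_c^\infty(B(p,\delta))$,
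$$\mathbb E|\widehat{\chi\sigma}(\xi)|^2\lesssim e(T)^2\langle\xi\rangle^{2+2\alpha}\qquad(\xi\in\mathbb R^d),\tag{4.2}$$
$$\mathbb E\int_{\mathcal C}|\widehat{\chi\sigma}|^2\langle\xi\rangle^{-2\beta}d\xi\lesssim e(T)^2.\tag{4.3}$$

*Proof.* Since $p\in\Omega-\Omega$, we can choose $\varphi_1,\varphi_2\in C_c^\infty(\Omega)$ so that $\chi_0(z)=\int\varphi_1(x-z)\varphi_2(x)\,dx$ is positive at $p$. Then
$$\widehat{\chi_0\sigma}(\xi)=\int\big(\sigma*(e^{i\xi\cdot x}\varphi_1)\big)\,e^{-i\xi\cdot x}\varphi_2\,dx.$$
The real and imaginary parts of $e^{i\xi\cdot x}\varphi_1$ are solutions whose sources have $H^1$ norm $O(\langle\xi\rangle^{1+\alpha})$. This proves (4.2) for $\chi_0$.

Choose $\delta$ so that $\chi_0>0$ on $B(p,5\delta)$ and $B(y+p,4\delta)\subset\Omega$. Multiplication by $\chi/\chi_0$ convolves the Fourier transform with a Schwartz function. Minkowski's inequality therefore gives (4.2) for every $\chi\in C_c^\infty(B(p,5\delta))$.

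For (4.3), write $\Omega$ near $y$ as $\{x_d>\varpi(x')\}$, with $e_d=\nu(y)$. Let
$$v(x)=\varphi(x')\,k(x_d-\varpi(x')),$$
where $k(t)$ is $t_+^s$ times a cut-off and $\varphi$ is a cut-off near $y'$. Choose the cut-offs so small that $v$ is supported in $B(y,\delta)$ and $\nabla\varpi$ is a diffeomorphism near $\operatorname{supp}\varphi$. By (F1), $v$ is a solution with smooth source, so $\mathbb E\|\sigma*v\|^2\lesssim e(T)^2$. Its Fourier transform is
$$\hat v(\xi)=\hat k(\xi_d)\int e^{-i(x'\cdot\xi'+\varpi(x')\xi_d)}\varphi(x')\,dx'.$$

The first factor is an elliptic symbol of order $-1-s$ in $\xi_d$. By stationary phase [11, §7.7], the integral decreases rapidly outside a cone around $\pm e_d$. On that cone it is a unimodular factor times a symbol of order $-(d-1)/2$, which is elliptic near $\pm e_d$. Hence $|\hat v|^2$ is a symbol of order $-2\beta$, elliptic near $\pm e_d$.

Take a symbol of order $2\beta$ that equals $|\hat v|^{-2}$ for large $\xi$ in an open cone $\mathcal C'\ni\pm e_d$. Cut its kernel off smoothly to $B(0,\delta)$ and call the result $Q$. This changes the symbol by a Schwartz function. With $\check v(x)=v(-x)$, the distribution $P=Q*\check v*v$ is supported in $B(0,3\delta)$. The function $1-\hat P$ is bounded and decreases rapidly in $\mathcal C'$.

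Let $\chi_1\in C_c^\infty(B(p,5\delta))$ equal $1$ on $B(p,4\delta)$. Then
$$\chi\sigma=\chi\,\big(Q*\check v*(\sigma*v)\big)+\chi\,\big((\delta_0-P)*(\chi_1\sigma)\big).$$
The first term involves $\sigma*v$ only on $B(y+p,3\delta)\subset\Omega$. Since $|\hat Q\hat v|\lesssim\langle\xi\rangle^\beta$, its $H^{-\beta}$ norm is $O(\|\sigma*v\|)$.

Up to a constant, the second term has Fourier transform
$$\int\hat\chi(\xi-\xi')\,(1-\hat P(\xi'))\,\widehat{\chi_1\sigma}(\xi')\,d\xi'.$$
For $\xi$ in a strictly smaller cone $\mathcal C$, the product of the first two factors is $O(\langle\xi\rangle^{-M}\langle\xi'\rangle^{-M})$ for every $M$. Applying (4.2) to $\chi_1$ proves (4.3). ∎

**Proposition 4.5.** Every rule with $m$ nodes and real weights satisfies $e(T)\gtrsim m^{-\gamma_1}$. If $\partial\Omega$ contains a sphere $\Sigma$ with $\Sigma+p\subset\Omega$ for some $p$, then $e(T)\gtrsim m^{-\gamma_2}$.

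*Proof.* A boundary point farthest from the origin has nonzero curvature. Apply Lemma 4.4 there, with $\chi=1$ on a small ball $V$ about $p$ that stays away from $0$.

Let $1\le N\le n$ and $N^{d-1}n=C_0m$. For a direction $\theta$, consider boxes with side $1/n$ along $\theta$ and sides $1/N$ in the other directions. If $C_0$ and $N$ are large, then $V$ contains $3m$ disjoint open boxes of this kind. At least $m$ of them contain none of the points $\pm z_j$.

Place a rescaled copy of a fixed nonnegative bump of height one in each of these $m$ boxes, and call the sum $\Phi$. By (4.1), $\sigma(\Phi)\gtrsim1$. Put $M=d+3$ and
$$W_\theta(\xi)=1+|\xi_\perp|/N+|\xi\cdot\theta|/n,$$
where $\xi_\perp$ is the component of $\xi$ orthogonal to $\theta$. The bumps have disjoint supports, so $\|W_\theta^M\hat\Phi\|_{L^2}\lesssim1$. By Cauchy–Schwarz, for every $\theta$ and every realization of $T$,
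$$1\lesssim\int|\widehat{\chi\sigma}|^2\,W_\theta^{-2M}d\xi.\tag{4.4}$$

We average (4.4) over $\theta$ in a small cap around $\nu(y)$. Outside $\mathcal C$ we have $|\xi_\perp|\gtrsim|\xi|$, so $W_\theta\gtrsim1+|\xi|/N$.

Inside $\mathcal C$ we use
$$W_\theta^{-2M}\le(1+|\xi_\perp|/N)^{-d}(1+|\xi|/n)^{-2-\alpha}.$$
The first factor has spherical average $O(N^{d-1}\langle\xi\rangle^{1-d})$. The average of $W_\theta^{-2M}$ is therefore $O(N^{d-1}n^{2+\alpha}\langle\xi\rangle^{-2\beta})$.

Taking expectations and using (4.2) and (4.3), we obtain
$$1\lesssim e(T)^2\big(N^{d+2+2\alpha}+N^{d-1}n^{2+\alpha}\big).$$
The choice (3.2) gives the first assertion.

In the second case, Lemma 4.4 applies at every $y\in\Sigma$ with the same $p$. Finitely many of the resulting cones cover all directions. Hence (4.3) holds with $\mathcal C=\mathbb R^d$ when $\chi$ has small enough support. Now (4.4) with $n=N\asymp m^{1/d}$ gives $1\lesssim e(T)^2N^{2\beta}$, and $\beta/d=\gamma_2$. ∎

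### 4.3. An Identity for All Orders

Fix $f_0=c_0+x_1$ with $f_0\ge1$ in $\Omega$, and write $u_0=u_{f_0}=a\rho_+^s$. Comparison with the solution for source $1$ in an interior tangent ball shows that $a>0$ on $\overline\Omega$.

**Lemma 4.6.** For $0<\alpha<2$ and every rule with real weights,
$$\int_\Omega(Tu_0-f_0)\,\partial_1u_0\,dx=A,\qquad A:=\int_\Omega u_0\,dx>0.\tag{4.5}$$
If $\alpha>1$, then $\|Tu_0-f_0\|\ge A/\|\partial_1u_0\|>0$.

*Proof.* By (F1), $u_0\in W^{1,1}(\mathbb R^d)\cap L^\infty$. Integration by parts and a translation give
$$\int u_0(x+z)\,\partial_1u_0(x)\,dx=-\int u_0(x-z)\,\partial_1u_0(x)\,dx.$$
Hence $\int D_zu_0\,\partial_1u_0=0$ for every $z$. Also $-\int f_0\,\partial_1u_0=A$. Finally, $|\partial_1u_0|\lesssim\rho^{s-1}$, which belongs to $L^2(\Omega)$ when $\alpha>1$. ∎

### 4.4. Error Decomposition and Upper Bound for $\alpha=1$

For $t>0$ and $\tau\ge0$, define the half-line profiles
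$$G_\tau(t)=2t^{1/2}-(t+\tau)^{1/2}-(t-\tau)_+^{1/2},\qquad K(\lambda)=e^{\lambda/2}G_1(e^\lambda).$$
They satisfy
$$|G_\tau(t)|\lesssim\min\{\tau^{1/2},\tau^2t^{-3/2}\},\qquad |K(\lambda)|\lesssim e^{-|\lambda|/2},\qquad t^{1/2}G_\tau(t)=\tau K(\log(t/\tau)).\tag{4.6}$$

Write $\mathcal M\varphi(\zeta)=\int_{\mathbb R}\varphi(\lambda)e^{\zeta\lambda}d\lambda$. For $|\operatorname{Re}\zeta|<1/2$,
$$g(\zeta):=\mathcal MK(\zeta)=\frac{\Gamma(\frac12+\zeta)\,\Gamma(-1-\zeta)\,(1-\cos\pi\zeta)}{2\sqrt\pi}.\tag{4.7}$$

To verify this, replace the exponent $1/2$ in $G_1$ by $b$, omit the term $2t^b$ on $(0,1)$, and integrate against $t^{p-1}$. For $0<p<-b<1$, the result is
$$-\frac2{p+b}-B(p,-p-b)-B(1+b,-p-b).$$
The integral is analytic for $\operatorname{Re}b>-1$ and $0<\operatorname{Re}p<2-\operatorname{Re}b$. At $b=1/2$, restoring the omitted term cancels the fraction. Setting $p=1/2+\zeta$ and using the reflection formula gives (4.7).

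From (4.7) we read off $g(0)=0$, $g'(0)=\pi^2/4$ and $g(1/4)>0$. There is no other zero in the strip. Stirling's formula then gives
$$|g(\zeta)/\zeta|\asymp\langle\zeta\rangle^{-5/2}\qquad(|\operatorname{Re}\zeta|\le1/3).\tag{4.8}$$

Fix a small $t_0>0$. In the collar of points $x=y+t\nu(y)$, with $y\in\partial\Omega$ and $0<t<t_0$, put
$$P_zf(x)=a_f(y)\,G_{|z\cdot\nu(y)|}(t).$$
Put $P_zf=0$ elsewhere in $\Omega$, and decompose $D_zu_f=P_zf+R_zf$.

**Lemma 4.7.** For smooth $f$ and $|z|\le1$,
$$|R_zf|\lesssim\min\{|z|,|z|^2/\rho\}\,\|f\|_{C^3},\qquad\|R_zf\|\lesssim|z|^{3/2}\|f\|_{C^3}.\tag{4.9}$$
The decomposition extends to $f\in H^1(\Omega)$. For some $\varepsilon>0$,
$$\|a_f\|_{L^2(\partial\Omega)}\lesssim\|f\|_{H^1},\qquad\|R_zf\|\lesssim|z|^{1+\varepsilon}\|f\|_{H^1}.\tag{4.10}$$

*Proof.* Normalize $\|f\|_{C^3}=1$. Outside the collar, (F1) gives $|D_zu_f|\lesssim|z|^2$.

In the collar, $\rho(x\pm z)=t\pm z\cdot\nu(y)+O(|z|^2)$. If $|z|\ge t/4$, the Hölder continuity of the square root and the Lipschitz continuity of $a_f$ give $|R_zf|\lesssim|z|$.

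If $|z|<t/4$, put $\ell(x')=(x'-y)\cdot\nu(y)$. On $B(x,t/4)$ we have $\rho\asymp\ell\asymp t$ and
$$\rho-\ell=O(t^2),\qquad\nabla\rho-\nabla\ell=O(t),\qquad a_f-a_f(y)=O(t).$$
The Hessian of $a_f\rho^{1/2}-a_f(y)\ell^{1/2}$ is therefore $O(t^{-1/2})$ there. This proves the first bound in (4.9). Integration gives the second.

For smooth $f$, scaling shows that
$$r^{-1}\|P_{re_i}f\|\to\|G_1\|_{L^2}\|a_f\nu_i\|_{L^2(\partial\Omega)}\qquad(r\to0).$$
By (4.9) and (F2), it follows that $\|a_f\|_{L^2(\partial\Omega)}\lesssim\|f\|_{H^{1/2}}$. Thus $R_z$ extends to $H^{1/2}(\Omega)$ with norm $O(|z|)$. On $H^k(\Omega)$ with $k>3+d/2$, its norm is $O(|z|^{3/2})$. Interpolation gives (4.10). ∎

**Proposition 4.8.** If $\alpha=1$, then $e_m\lesssim m^{-3/10}$.

*Proof.* We first show that, uniformly in $\theta$,
$$\|Q_\theta[H]u\|\lesssim|H(0)|+\|H'\|_{L^2}.\tag{4.11}$$
By (4.10), the remainder $R_z$ contributes $O(\int_0^\infty|H(\lambda)|e^{-\varepsilon\lambda}d\lambda)$. This has the required bound, because $|H(\lambda)|\le|H(0)|+\lambda^{1/2}\|H'\|_{L^2}$.

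Put $b=|\theta\cdot\nu(y)|$. The contribution of $P_z$ vanishes if $b=0$. Otherwise, after multiplication by $t^{1/2}$, it equals
$$a_f(y)\,b\int_0^\infty H(\lambda)\,K(\lambda+\log(t/b))\,d\lambda.$$
Since $\int K=g(0)=0$, the function $K$ has a primitive in $L^1\cap L^2$. Integrate by parts and apply Young's inequality in $L^2(dt/t)$. Integration over $y$, using (4.10), proves (4.11).

*Bias.* The mean of Rule C is $2\kappa u+\kappa\,\mathbb E_\theta Q_\theta[H]u$ with $H=\sum_iH_i$. Here $H(0)=1$ and $\|H'\|_{L^2}^2\le8^{-J}$.

Replace $H$ by $H^{(N)}(\lambda)=(1-\lambda/N)_+$. As $N\to\infty$, the resulting expression converges to $f$ in distributions on $\Omega$, by (2.1). Apply (4.11) to $H-H^{(N)}$ and let $N\to\infty$. This shows that the squared bias is $O(8^{-J})$.

*Angular variance.* By (4.11), $\|Q_\theta[H_i]u\|^2\lesssim1/\ell_i$.

*Radial variance.* Consider an interval $[c-\delta,c+\delta]$ at level $i$, so that $\delta\le ch_i$. The integrand is $\phi(r)=\omega(r)D_{r\theta}u$, where $|\omega|\lesssim c^{-2}$ and $|\omega'|\lesssim c^{-3}$.

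The second difference of $r\mapsto D_{r\theta}u$ with step $U$ is a sum of two translates of $D_{U\theta}u$. Hence (F2) gives
$$\|\phi(c+U)+\phi(c-U)-2\phi(c)\|\lesssim\delta/c^2.$$
Each interval thus has variance $O(h_i^4)$. Each ray has radial variance $O(\ell_ih_i^3)=O(1/\ell_i)$.

By independence, the total variance is $O(\sum_i16^{-i}/\ell_i)=O(8^{-J})$. Choose the largest $J$ with $32^{J+1}\le m$. Then $8^{-J}\asymp m^{-3/5}$. ∎

### 4.5. Lower Bound for $\alpha=1$

The integral in (4.5) just fails to be controlled by $\|Tu_0-f_0\|$, because $t^{-1/2}\notin L^2(0,1)$. The next lemma bounds the loss when there are only $m$ nodes.

**Lemma 4.9.** Let $F=\sum_{j=1}^mw_jG_{\tau_j}$, with $w_j\in\mathbb R$ and $\tau_j\ge0$. For $\eta>0$, put $\omega_\eta(t)=\min\{1,(\eta/t)^{1/4}\}$. Then
$$\Big|\int_0^\eta F(t)\,t^{-1/2}dt\Big|\le Cm^{3/10}\,\|\omega_\eta F\|_{L^2(0,\infty)},$$
with an absolute constant $C$.

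*Proof.* By scaling we may take $\eta=1$, and we may discard the terms with $\tau_j=0$. Put $\lambda_j=\log\tau_j$ and
$$\tilde F(\lambda)=e^{\lambda/2}F(e^\lambda)=\sum_jw_j\tau_jK(\lambda-\lambda_j).$$
The integral to be estimated is $\int_{-\infty}^0\tilde F$.

Let $L=m^{3/5}$, and divide $(-L,0)$ into $2m$ equal open intervals. At least $m$ of them contain no $\lambda_j$. Place identical smooth nonnegative bumps in $m$ such intervals, normalized so that their sum $\Phi$ has integral $1$. Then $\Phi(\lambda_j)=0$ for all $j$. Interpolation between $L^2$ and $H^2$ gives
$$\|\Phi\|_{H^{3/2}}+\|e^{\lambda/4}\Phi\|_{H^{3/2}}\lesssim L^{-1/2}(m/L)^{3/2}=m^{3/10}.\tag{4.12}$$

Let $q(\zeta)=-g'(0)\zeta/g(-\zeta)$, so that $q(0)=1$. Define $\psi$ by
$$\mathcal M\psi=\frac{1-\mathcal M\Phi}{\zeta}+\frac{1-q}{\zeta}\,\mathcal M\Phi.$$
The first term is the transform of $\mathbf 1_{\lambda<0}\int_{-\infty}^\lambda\Phi$. This function is supported in $[-L,0]$ and takes values in $[0,1]$.

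In the second term, $(1-q)/\zeta$ is holomorphic and $O(\langle\zeta\rangle^{3/2})$ on the strip in (4.8). We may therefore shift the inversion contour. Plancherel's theorem on $\operatorname{Re}\zeta=0$ and $\operatorname{Re}\zeta=1/4$, together with (4.12), gives
$$\|\max\{1,e^{\lambda/4}\}\psi\|_{L^2}\lesssim L^{1/2}+m^{3/10}\lesssim m^{3/10}.\tag{4.13}$$

On $\operatorname{Re}\zeta=1/4$, the function $\mathbf 1_{\lambda<0}-\psi$ has transform $-g'(0)\mathcal M\Phi(\zeta)/g(-\zeta)$. Consequently,
$$\int\big(\mathbf 1_{\lambda<0}-\psi(\lambda)\big)K(\lambda-\lambda')\,d\lambda=-g'(0)\,\Phi(\lambda').$$
Both sides are continuous in $\lambda'$, and the right side vanishes at every $\lambda_j$. Hence $\int_{-\infty}^0\tilde F=\int\psi\tilde F$. Cauchy–Schwarz and (4.13) finish the proof. ∎

**Proposition 4.10.** Let $\alpha=1$. Suppose that all $w_j\ge0$, or that $\sum_j|w_j|\le\exp(m^{3/5})$. Then
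$$E:=\|Tu_0-f_0\|\gtrsim m^{-3/10}.$$

*Proof.* Nodes outside the unit ball can be moved to the unit sphere without changing $Tu_0$ in $\Omega$. So assume $|z_j|\le1$, and put
$$S=\sum_j|w_j||z_j|^{5/4},\qquad F_y=\sum_jw_jG_{|z_j\cdot\nu(y)|},\qquad r_y(t)=(Tu_0-f_0)(y+t\nu(y)).$$
By (4.9) and (4.6),
$$|r_y(t)-a(y)F_y(t)|\lesssim(1+S)t^{-1/4}\quad(t<t_0),\qquad|F_y(t)|\lesssim St^{-3/4}\quad(t>0).\tag{4.14}$$
Let $0<\eta<t_0$. Since $\omega_\eta\le\min\{1,(\eta/t)^{1/8}\}$, these bounds imply
$$a(y)\|\omega_\eta F_y\|_{L^2(0,\infty)}\lesssim\|r_y\|_{L^2(0,t_0)}+(1+S)\eta^{1/8}.\tag{4.15}$$

Split the integral in (4.5) at distance $\eta$ from the boundary. By Cauchy–Schwarz, the interior part is $O(E\sqrt{\log(1/\eta)})$. In the boundary layer,
$$\partial_1u_0\,dx=\big(\tfrac12a(y)\nu_1(y)t^{-1/2}+O(1)\big)\,dt\,dy.$$
By (4.14), the layer therefore contributes
$$\frac12\int_{\partial\Omega}a^2\nu_1\int_0^\eta F_y(t)\,t^{-1/2}dt\,dy+O\big(E+(1+S)\eta^{1/4}\big).$$
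Lemma 4.9 and (4.15) now yield
$$A\lesssim E\sqrt{\log(1/\eta)}+m^{3/10}\big(E+(1+S)\eta^{1/8}\big).$$
Take $\eta=c\,(m(1+S))^{-8}$ with $c$ small. Then
$$E\gtrsim\big(m^{3/10}+\sqrt{\log(1+S)}\big)^{-1}.\tag{4.16}$$
This settles the case $\sum_j|w_j|\le\exp(m^{3/5})$.

For nonnegative weights we show that $S\lesssim1+E$. By (4.6), (4.7) and (4.9),
$$(D_zu_0,\rho^{-1/4})=g(1/4)\int_{\partial\Omega}a\,|z\cdot\nu|^{5/4}dy+O(|z|^{3/2}).$$
Here the Jacobian of the collar and the tail $t>t_0$ each contribute $O(|z|^2)$. Since $g(1/4)>0$, $a>0$, and every direction occurs as a normal, the right side is at least $c|z|^{5/4}$ for $|z|\le\delta$, where $\delta$ is small.

Moreover,
$$(D_zu_0,u_0)=\|u_0(\cdot+z)-u_0\|^2_{L^2(\mathbb R^d)}.$$
This is nonnegative, and it is bounded away from zero for $\delta\le|z|\le1$. For a large constant $\Lambda$, the function $\varphi=\rho^{-1/4}+\Lambda u_0\in L^2(\Omega)$ therefore satisfies $(D_zu_0,\varphi)\gtrsim|z|^{5/4}$ for all $|z|\le1$. Summing with nonnegative weights gives
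$$S\lesssim(Tu_0,\varphi)\lesssim1+E.$$
So either $E\ge1$, or $S$ is bounded and (4.16) gives the claim. ∎

**Remark.** Rule C has exponentially large weights, and this cannot be avoided. The layer in (4.5) also contributes at most $O((1+\sum|w_j|)\eta^{1/2})$. Hence $E\gtrsim(\log(2+\sum|w_j|))^{-1/2}$ for any number of nodes. The rate $m^{-3/10}$ is thus a limit in exact arithmetic.

### 4.6. Optimal Convergence Rates

**Theorem 4.11.** Let $\Omega\subset\mathbb R^d$ be a bounded $C^\infty$ domain. Let $e_m$ be as in Definition 2.1, and let $\gamma_1,\gamma_2$ be given by (1.1).

1. If $0<\alpha<1$, then $m^{-\gamma_1}\lesssim e_m\lesssim m^{-\gamma_2}$. On a ball, $e_m\asymp m^{-\gamma_1}$. If $\partial\Omega$ contains a sphere that has a translate inside $\Omega$, then $e_m\asymp m^{-\gamma_2}$.
2. If $\alpha=1$, then $e_m\asymp m^{-3/10}$.
3. If $1<\alpha<2$, then $e_m\asymp1$.

The lower bounds in parts 1 and 3 hold for arbitrary real weights. The lower bound in part 2 also holds for real weights with $\sum_j|w_j|\le\exp(m^{3/5})$.

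*Proof.* Part 1 follows from Lemma 4.1 and Propositions 4.3 and 4.5. Part 2 follows from Propositions 4.8 and 4.10. The lower bound in part 3 is Lemma 4.6. Lemma 4.6 and Proposition 4.10 use one fixed source and hold for every realization, so they apply to random rules. The rule $T=0$ gives $e_m\le1$, which also covers bounded $m$ in the other upper bounds. ∎

For example, take $d=2$ and $\alpha=1/2$. The exact order is $m^{-25/26}$ on a disk and $m^{-7/8}$ on the annulus $1<|x|<5$.

## 5. Examples

### 5.1. Two-dimensional example

Let $\Omega$ be the unit disk, $f=1+x_1$ and $\alpha>1$. By the explicit formulas in [6],
$$u_f=\Lambda^{-1}\Big(1+\frac{x_1}{1+s}\Big)(1-|x|^2)_+^s,\qquad\Lambda=2^\alpha\Gamma(1+s)^2.$$
Integration in polar coordinates gives $\|f\|^2=5\pi/4$ and
$$\int u_f=\frac{\pi}{\Lambda(1+s)},\qquad\|\partial_1u_f\|^2=\frac{\pi s}{\Lambda^2(2s-1)}\Big(1+\frac{3}{(4s+2)(1+s)^2}\Big).$$
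The proof of Lemma 4.6 applies unchanged. For every rule,
$$\frac{\|Tu_f-f\|^2}{\|f\|^2}\ge\frac{4(2s-1)}{5s\big((1+s)^2+3/(4s+2)\big)}.$$

| $\alpha$ | 1.2 | 1.5 | 1.8 |
|---|---|---|---|
| Relative error of every rule exceeds | 28% | 38% | 41% |

For these orders, the experiments in [16] report errors between 2% and 6% on the disk. They use the solution $(1-|x|^2)_+^{1+s}$, for which $a_f$ vanishes on the boundary.

### 5.2. Nodes that depend on the collocation point

The lower bounds for $\alpha\ge1$ use the smooth source $f_0$, and they fail once the nodes may depend on $x$. For smooth $f$ and any $0<\alpha<2$, (F1) gives
$$|D_zu_f(x)|\le C_f\,\omega_x(z),\qquad\omega_x(z)=\min\{|z|^s,|z|^2\rho(x)^{s-2}\}.$$
Also $\int\omega_x(z)|z|^{-d-\alpha}dz\asymp\rho(x)^{-s}$.

At the point $x$, draw $\lceil m\rho(x)^{-s}\rceil$ independent nodes with density proportional to $\omega_x(z)|z|^{-d-\alpha}$. The importance sampling estimate of (2.1) is unbiased, and its variance is $O(\rho(x)^{-s}/m)$. Since $\rho^{-s}$ is integrable, the average number of nodes per point is $O(m)$. The root-mean-square $L^2$ error is $O(m^{-1/2})$.

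## 6. Conclusion

We have determined how far shared-sample quadrature with nonnegative weights can be improved for recovering $H^1$ sources from exact solutions on smooth bounded domains. Below order one it can beat the Monte Carlo rate, and the two extreme exponents are $\gamma_1$ and $\gamma_2$. At order one the exponent is $3/10$. Above order one no sequence of such rules converges on this class, which supports boundary-adapted sampling as in [13].

Two questions remain open. One is the exact exponent for $\alpha<1$ on a general domain. The other is whether signed weights of unrestricted size can improve the rate at $\alpha=1$.
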